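# Weak and Strong Convergence of Adaptive Methods for Equilibrium Problems in Two-Dimensional Hadamard Complexes and Euclidean Buildings

Claude

*Autonomous unpublished manuscript*

**Abstract**

Semenov and Vedel showed that two adaptive proximal algorithms converge weakly for solvable pseudomonotone equilibrium problems of Lipschitz type in Hadamard spaces. Under their assumptions, we study when the convergence is strong. We construct a convex minimization problem on a two-dimensional Hadamard space, a sector of infinite angle, for which neither algorithm converges strongly from any point other than the solution. In two-dimensional piecewise Euclidean or hyperbolic Hadamard complexes with finitely many shapes of cells, this example is the only obstruction: convergence is always strong if and only if the complex contains no such sector. For monotone bifunctions we prove strong convergence in every complete Euclidean building, without local compactness.

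**Keywords**

Equilibrium problems, Hadamard space, strong convergence, extraproximal algorithm, proximal point algorithm, polygonal complex, Euclidean building

## 1. Introduction

Minimization problems, saddle point problems and variational inequalities are special cases of the equilibrium problem [1]

$$\text{find } x\in C:\quad F(x,y)\ge 0\quad \forall y\in C. \tag{1}$$

Two standard methods for (1) are the extraproximal algorithm [2] and the two-stage proximal algorithm [3]. The first was carried over to Hadamard spaces in [4]. Semenov and Vedel [5] studied versions of both in Hadamard spaces, with step sizes that need no Lipschitz constants. Their Theorems 1 and 2 give weak convergence. To obtain strong convergence, that is, convergence in the metric, they add a Halpern regularization. We ask when this addition is needed.

For minimization problems both methods become the proximal point algorithm. It converges strongly if the space is locally compact or the function is uniformly convex [6]. In infinite-dimensional Hilbert space it may fail to do so. Güler [8] derived this from Baillon's example of a gradient flow [7], and Hundal's construction [9] gave a simpler example [10]. Recent counterexamples for related methods [11, 12] are also set in Hilbert space.

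Between these two cases lie the Hadamard spaces that are finite-dimensional but not locally compact. They occur in optimization: Hamada and Hirai [13] apply a proximal method on complexes built from lattices of subspaces, which are not locally compact over an infinite field. Ohta's length estimates for descent curves [14] require totally bounded spaces of directions. Lytchak and Petrunin [15] showed that the weak topology can behave badly already on a two-dimensional complex. We know of no earlier finite-dimensional example in which the proximal point algorithm converges only weakly.

In this paper we prove three results under the assumptions of [5].

- Strong convergence can fail in dimension two, for all parameters and all starting points except the solution (Theorem 2). Dimension two is the least possible.
- In a two-dimensional piecewise Euclidean or hyperbolic Hadamard complex with finitely many shapes, strong convergence fails for some pseudomonotone problem exactly when the complex contains the space of this example (Theorem 3).
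- For monotone problems, convergence is strong in complete Euclidean buildings of any finite rank (Theorem 4).

The example borrows from [7, 9] the idea of turning a point through an unbounded angle with a summable loss of radius. Lemma 9 adapts an argument used by Lang and Schlichenmaier [16] to compute the Nagata dimension of buildings.

## 2. Preliminaries

Our general references are [17, 18]. Let $(X,d)$ be a Hadamard space. We write $tx\oplus(1-t)y$ for the point of $[x,y]$ at distance $t\,d(x,y)$ from $y$, and $\angle_z(x,y)$ for the Alexandrov angle. We use the inequalities

$$d^2(tx\oplus(1-t)y,z)\le t\,d^2(x,z)+(1-t)\,d^2(y,z)-t(1-t)\,d^2(x,y), \tag{2}$$

$$d^2(x,y)\ge d^2(z,x)+d^2(z,y)-2\,d(z,x)\,d(z,y)\cos\angle_z(x,y). \tag{3}$$

A bounded sequence $(x_n)$ converges weakly to $z$ if, for every subsequence, $z$ minimizes $p\mapsto\limsup_k d(x_{n_k},p)$.

Let $\varphi$ be convex and lower semicontinuous on a closed convex set $C$. The function $\lambda\varphi+\frac12d^2(\cdot,x)$, where $\lambda>0$, has a unique minimizer $x^+=\operatorname{prox}_{\lambda\varphi}x$ on $C$, and

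$$2\lambda\big(\varphi(x^+)-\varphi(p)\big)\le d^2(x,p)-d^2(x,x^+)-d^2(x^+,p)\quad\forall p\in C. \tag{4}$$

**Cones.** Throughout, $\kappa\in\{0,-1\}$, and $M_\kappa$ is the Euclidean or the hyperbolic plane. Let $(L,\rho)$ be a metric space, with infinite distances allowed, and put $\angle(u,v)=\min\{\pi,\rho(u,v)\}$. The $\kappa$-cone over $L$ consists of the points $ru$ with $r\ge0$ and $u\in L$, where all points $0u$ are identified with the apex $o$. The distance from $ru$ to $sv$ is the third side of the triangle in $M_\kappa$ with sides $r,s$ and included angle $\angle(u,v)$.

The *infinite sector* $W_\kappa(R)$, $0<R<\infty$, is the closed ball of radius $R$ about $o$ in the $\kappa$-cone over $[0,\infty)$. It is a Hadamard space by Berestovskii's theorem [18, II.3.14].

**Complexes.** A *Hadamard 2-complex* is a simply connected complex glued isometrically from segments and convex polygons of $M_\kappa$, subject to two conditions:

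- the cells have finitely many isometry types;
- every injective loop in the link of a vertex has length at least $2\pi$.

Local finiteness is not assumed. Such a complex is a Hadamard space [18, I.7.50, II.5.4, II.5.6].

The link $(L,\rho)$ of any point $z$ is a metric graph with finitely many edge lengths. If $z$ is not a vertex, it is a circle of length $2\pi$ or consists of two points joined by a family of arcs of length $\pi$. We need two facts.

- **(C1)** For small $\varepsilon>0$, the closed $\varepsilon$-ball about $z$ is isometric to the closed $\varepsilon$-ball about the apex of the $\kappa$-cone over $L$ [18, I.7.39]. Segments from $z$ with directions $u,v$ make the angle $\angle(u,v)$.
- **(C2)** A locally injective path in $L$ of length less than $\pi$ is a shortest path. Otherwise $L$ would contain an injective loop shorter than $2\pi$.

**Dimension.** We write $\dim X\le\nu$ if every compact subset of $X$ has covering dimension at most $\nu$. This agrees with Kleiner's geometric dimension [19].

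**Lemma 1.** Let $\dim X\le\nu$, let $m$ be prime, and let $N=(m-1)(2\nu+2)+1$. For every continuous map from a simplex with $N$ vertices to $X$, there are $m$ pairwise disjoint faces whose images have a common point.

*Proof.* The image of the simplex embeds in $\mathbb R^{2\nu+1}$ by the Menger–Nöbeling theorem [20]. For maps to $\mathbb R^{2\nu+1}$ the assertion is the topological Tverberg theorem [21]. ■

## 3. Equilibrium problems and adaptive algorithms

Let $C\subseteq X$ be nonempty, closed and convex, and let $F:C\times C\to\mathbb R$. We call problem (1) *admissible* if its solution set $S$ is nonempty and the conditions of [5] hold:

1. $F(x,x)=0$ on $C$;
2. each $F(x,\cdot)$ is convex and lower semicontinuous;
3. each $F(\cdot,y)$ is weakly upper semicontinuous;
4. $F$ is pseudomonotone: $F(x,y)\ge0$ implies $F(y,x)\le0$;
5. for some $a,b>0$ and all $x,y,z\in C$,
$$F(x,y)\le F(x,z)+F(z,y)+a\,d^2(x,z)+b\,d^2(z,y).$$

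The bifunction is *monotone* if $F(x,y)+F(y,x)\le0$ on $C\times C$. We state the two algorithms of [5] together.

**Algorithms 1 and 2.**

**Initialization.** Take $x_1\in C$ and $\lambda_1>0$. In Algorithm 1, take $\tau\in(0,1)$ and let $w_n$ denote $x_n$. In Algorithm 2, take $\tau\in(0,\frac13)$ and $y_0\in C$, and let $w_n$ denote $y_{n-1}$.

**Step 1.** $y_n=\operatorname{prox}_{\lambda_nF(w_n,\cdot)}x_n$.

**Step 2.** $x_{n+1}=\operatorname{prox}_{\lambda_nF(y_n,\cdot)}x_n$.

**Step 3.** With $Q_n=F(w_n,x_{n+1})-F(w_n,y_n)-F(y_n,x_{n+1})$, put

$$\lambda_{n+1}=\begin{cases}\lambda_n,& Q_n\le0,\\[1mm] \min\left\{\lambda_n,\ \dfrac{\tau}{2}\,\dfrac{d^2(w_n,y_n)+d^2(y_n,x_{n+1})}{Q_n}\right\},& Q_n>0.\end{cases}$$

We omit the stopping tests of [5], after which the sequences would be constant. The step sizes are non-increasing, and by condition 5 they have a positive limit.

**Theorem 1** ([5, Theorems 1 and 2]). For an admissible problem, the sequences $(x_n)$ and $(y_n)$ of either algorithm converge weakly to a point $z\in S$.

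**Remark 1.** Let $\varphi:C\to\mathbb R$ be convex and lower semicontinuous, and suppose it attains its minimum. Then $F(x,y)=\varphi(y)-\varphi(x)$ is monotone and gives an admissible problem. Here $Q_n=0$, so both algorithms reduce to the proximal point algorithm $y_n=x_{n+1}=\operatorname{prox}_{\lambda_1\varphi}x_n$.

We need the Fejér estimates of [5] for points that are not necessarily solutions.

**Lemma 2.** Consider either algorithm for an admissible problem. Then $d(x_n,y_n)\to0$, $d(y_n,y_{n+1})\to0$, and $d(y_n,z)$ converges for every $z\in S$. For every bounded set $B\subseteq C$ there are $n_0$ and a non-increasing sequence $\gamma_k\to0$ such that

$$d^2(y_l,p)\le d^2(y_k,p)+\gamma_k+2\sum_{n=k}^{l-1}\lambda_nF(y_n,p),\qquad l\ge k\ge n_0,\quad p\in B. \tag{5}$$

*Proof.* Put $\mu_n=\tau\lambda_n/\lambda_{n+1}$, so that $\mu_n\to\tau$. Step 3 gives

$$2\lambda_nQ_n\le\mu_n\big(d^2(w_n,y_n)+d^2(y_n,x_{n+1})\big).$$

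Apply (4) to Step 1 with the test point $x_{n+1}$, and to Step 2 with a test point $p\in C$. Adding the three inequalities, we get

$$\begin{aligned}d^2(x_{n+1},p)\le{}& d^2(x_n,p)-d^2(x_n,y_n)-(1-\mu_n)\,d^2(y_n,x_{n+1})\\&+\mu_n d^2(w_n,y_n)+2\lambda_nF(y_n,p).\end{aligned}$$

Let $E_n(p)=d^2(x_n,p)+\frac23d^2(x_n,w_n)$. For Algorithm 2 use $d^2(w_n,y_n)\le2d^2(w_n,x_n)+2d^2(x_n,y_n)$ and $\tau<\frac13$. For both algorithms we find $c>0$ and $n_0$ such that, for $n\ge n_0$,

$$E_{n+1}(p)\le E_n(p)-c\big(d^2(x_n,y_n)+d^2(y_n,x_{n+1})\big)+2\lambda_nF(y_n,p). \tag{6}$$

For $z\in S$ we have $F(y_n,z)\le0$. Hence $E_n(z)$ converges, and both $d(x_n,y_n)$ and $d(y_n,x_{n+1})$ tend to zero. This proves the first assertions. It also shows that

$$\gamma_k=2\sup_{n\ge k}\,\sup_{p\in B}\,|E_n(p)-d^2(y_n,p)|$$

tends to zero. Summing (6) gives (5). ■

## 4. A counterexample in dimension two

Write the points of $W_\kappa(R)$ as $(r,\theta)$, with $0\le r\le R$ and $\theta\ge0$. Let $\operatorname{sn}r$, $\operatorname{cn}r$, $\operatorname{tn}r$ mean $r,1,r$ for $\kappa=0$, and $\sinh r,\cosh r,\tanh r$ for $\kappa=-1$. Define

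$$h(\theta)=\exp(-e^\theta),\qquad \varphi(r,\theta)=\tfrac12\,h^2(\theta)\operatorname{sn}^2r. \tag{7}$$

**Lemma 3.** The function $\varphi$ is continuous and convex on $W_\kappa(R)$, and $o$ is its only minimizer.

*Proof.* Only convexity needs proof. It suffices to show that the non-negative function $g=h(\theta)\operatorname{sn}r$ is convex.

A geodesic through $o$ consists of at most two radial segments. On each of them $g$ is convex and increases from $g(o)=0$. So $g$ is convex along the whole geodesic.

Any other geodesic lies in a sector of angle less than $\pi$, which we identify with a sector of $M_\kappa$. We have $h''=(e^{2\theta}-e^\theta)h\ge0$. The homogeneous function $G(s\cos\theta,s\sin\theta)=s\,h(\theta)$ has Hessian eigenvalues $0$ and $(h+h'')/s$, so it is convex on the corresponding Euclidean sector. This settles $\kappa=0$.

For $\kappa=-1$ use the hyperboloid model, in which $g$ is $G$ applied to the two spatial coordinates. If $d(x,y)=\ell>0$, then

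$$tx\oplus(1-t)y=\frac{\sinh t\ell}{\sinh\ell}\,x+\frac{\sinh(1-t)\ell}{\sinh\ell}\,y.$$

The coefficients are at most $t$ and $1-t$. Since $G$ is sublinear and non-negative, $g$ is convex. ■

**Lemma 4.** Let $x=(r,\theta)\ne o$, let $x^+=\operatorname{prox}_{\lambda\varphi}x=(r',\theta')$, and put $\beta=\theta'-\theta$. Then $0<r'<r$ and

$$\operatorname{tn}r'=\big(\cos\beta-e^{-\theta'}\sin\beta\big)\operatorname{tn}r,\qquad 0<\beta\le c\,e^{-\theta'}, \tag{8}$$

where $c$ depends only on $\kappa$, $R$ and $\lambda$.

*Proof.* We first locate the minimizer $x^+$ of $\Phi=\lambda\varphi+\frac12d^2(\cdot,x)$.

- The derivative of $\Phi$ at $o$ towards $x$ is $-r$, so $r'>0$.
- If $\beta<0$, replacing $\theta'$ by $\theta$ decreases $\Phi$.
- If $\beta=0$, the angular derivative of $\Phi$ at $x^+$ is negative.
- If $\beta\ge\pi/2$, then $d(x,x^+)\ge r$ and $\Phi(o)<\Phi(x^+)$.

Thus $0<\beta<\pi/2$, and (4) with $p=o$ gives $r'<r$. So $x^+$ is an interior point, and we may compute in $M_\kappa$.

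The optimality condition is $\exp_{x^+}^{-1}x=\lambda\nabla\varphi(x^+)$. In the orthonormal polar frame,

$$\nabla\varphi(x^+)=h^2(\theta')\operatorname{sn}r'\cdot\big(\operatorname{cn}r',\,-e^{\theta'}\big). \tag{9}$$

In polar coordinates $(s,\psi)$, the geodesic through $x^+$ and $x$ has an equation

$$1/\operatorname{tn}s=A\cos(\psi-\theta')+B\sin(\psi-\theta').$$

Here $A=1/\operatorname{tn}r'$. By (9), $ds/d\psi=-e^{-\theta'}\operatorname{sn}r'\operatorname{cn}r'$ at $x^+$. Since $(1/\operatorname{tn})'=-1/\operatorname{sn}^2$, we get $B=e^{-\theta'}/\operatorname{tn}r'$. Setting $\psi=\theta$ gives the equality in (8).

By (9) and $e^{\theta'}h(\theta')\le1$,

$$d(x,x^+)\le\sqrt2\,\lambda\,e^{-\theta'}\operatorname{cn}R\,\operatorname{sn}r.$$

The law of sines gives $\sin\beta\le\operatorname{sn}d(x,x^+)/\operatorname{sn}r$. As $d(x,x^+)\le2R$ and $\beta\le\frac\pi2\sin\beta$, the bound on $\beta$ follows. ■

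**Theorem 2.** Let $X=C=W_\kappa(R)$ and $F(x,y)=\varphi(y)-\varphi(x)$, with $\varphi$ from (7). This problem is admissible and monotone, and $S=\{o\}$. For every $x_1\ne o$ and every choice of the other initial data, Algorithms 1 and 2 converge weakly to $o$, but

$$\lim_{n\to\infty}d(x_n,o)>0.$$

*Proof.* By Lemma 3, Remark 1 and Theorem 1, only the last assertion remains. Write $x_n=(r_n,\theta_n)$ and $\beta_n=\theta_{n+1}-\theta_n$. By Lemma 4, $\operatorname{tn}r_{n+1}=a_n\operatorname{tn}r_n$, where $a_n\in(0,1)$ and

$$1-a_n\le\tfrac12\beta_n^2+e^{-\theta_{n+1}}\beta_n\le\left(1+\tfrac c2\right)\int_{\theta_n}^{\theta_{n+1}}e^{-\theta}\,d\theta.$$

Hence $\sum(1-a_n)<\infty$ and $\prod a_n>0$. So $r_n$ has a positive limit. ■

**Remark 2.** No such example exists in dimension one, that is, in an $\mathbb R$-tree. Let $z$ be the weak limit, and suppose that $d(y_n,z)\to r>0$. Since $d(y_n,y_{n+1})\to0$, the point $p\in[z,y_n]$ at distance $r/2$ from $z$ is the same for all large $n$. Then $d(y_n,p)\to r/2$, contrary to weak convergence.

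## 5. A criterion for two-dimensional complexes

A *chordless ray* in a link $L$ is a map $\xi:[0,\infty)\to L$ such that

$$\angle(\xi(s),\xi(t))=\min\{\pi,|s-t|\}\quad\forall s,t\ge0.$$

In Lemmas 5–8, $X$ is a Hadamard 2-complex and the problem is admissible. We consider a run of either algorithm with weak limit $z$, and we assume that

$$r_n=d(y_n,z)\to r>0.$$

Let $L$ be the link of $z$, and fix $\varepsilon<r$ as in (C1). We consider only $n$ so large that $r_n>\varepsilon$. Let $u_n\in L$ be the direction of $[z,y_n]$. By (3) and Lemma 2, $\rho(u_n,u_{n+1})\to0$. Put

$$K_n=\{p\in C:\ F(y_n,p)\le0\}.$$

This set is convex and contains $z$ and $y_n$. Pseudomonotonicity gives, for all $n$ and $m$,

$$y_m\in K_n\quad\text{or}\quad y_n\in K_m. \tag{10}$$

**Lemma 5.** For every $v\in L$, the inequality $\angle(u_n,v)\le\pi/4$ holds for only finitely many $n$.

*Proof.* Take a right triangle in $M_\kappa$ with hypotenuse $\varepsilon$ and an angle $\pi/4$. Let $t$ be the leg adjacent to this angle and $s$ the opposite leg. Both are less than $\varepsilon$. If $\angle(u_n,v)\le\pi/4$, then

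$$d(y_n,tv)\le d(y_n,\varepsilon u_n)+d(\varepsilon u_n,tv)\le r_n-\varepsilon+s.$$

Along an infinite subsequence this contradicts weak convergence to $z$. ■

**Lemma 6.** For every $\omega\in(0,\pi)$ there is $\delta\in(0,\varepsilon]$ with the following property. If a convex set contains $z$, $\varepsilon u$ and $\varepsilon v$, where $\rho(u,v)\le\omega$, then it contains $\delta q$ for every $q$ on the shortest path from $u$ to $v$.

*Proof.* The cone over this path is a sector of $M_\kappa$. The chord $[\varepsilon u,\varepsilon v]$ meets every radial segment of the sector. Its distance from $z$ is at least the height $\delta$ of the isosceles triangle with legs $\varepsilon$ and apex angle $\omega$. ■

**Lemma 7.** Fix $\sigma\in(0,\pi)$ and $\delta\in(0,\varepsilon]$. If $k$ is large enough, $l>k$ and $\angle(u_k,u_l)\ge\sigma$, then $\delta u_k\notin K_n$ for some $n$ with $k<n<l$.

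*Proof.* The point $p=\delta u_k$ lies on $[z,y_k]\subseteq K_k$. Suppose that it also lies in $K_n$ for all $k<n<l$. Apply (5), with $B$ the part of $C$ within distance $\varepsilon$ of $z$. Together with (3), this gives

$$(r_l-\delta)^2+2r_l\delta(1-\cos\sigma)\le d^2(y_l,p)\le(r_k-\delta)^2+\gamma_k.$$

This is impossible for large $k$, because $r_n\to r>0$. ■

**Lemma 8.** The point $z$ is a vertex of $X$, and $L$ contains a chordless ray.

*Proof.* The graph $L$ has edges, since otherwise $(u_n)$ would be eventually constant, contrary to Lemma 5. Divide each edge into three equal parts, so that $L$ has no loops or multiple edges.

Let $\ell_0$ be the least edge length. Let $\omega_0$ be the greatest number below $\pi$ that is a sum of edge lengths, with repetitions and the empty sum allowed. Both exist because there are finitely many edge lengths. Fix $\sigma$ with

$$0<8\sigma<\min\{\ell_0,\ \pi-\omega_0\}.$$

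Put $\omega=\omega_0+6\sigma$ and take $\delta$ from Lemma 6. After discarding initial terms, we may assume that $\rho(u_n,u_{n+1})<\sigma$ for all $n$ and that Lemma 7 applies to all $k$.

*Step 1: a walk in $L$.* Consider the closed $\sigma$-balls about the vertices of $L$. Their complement consists of the middle parts of the edges. By Lemma 5, the sequence $(u_n)$ visits each ball only finitely often. The same holds for each middle part, which is covered by finitely many balls of radius $\pi/4$.

Since its steps are shorter than $\sigma$, the sequence can pass from one ball to the next only through the middle part of an edge joining their centres. List the centres of the balls visited, deleting consecutive repetitions. We obtain an infinite walk $v_0,v_1,\dots$ with edges $e_j=v_jv_{j+1}$, in which each vertex occurs finitely often.

*Step 2: a marked index on each edge.* During the passage from the ball at $v_j$ to the ball at $v_{j+1}$, let $t_n$ be the distance from $v_j$ to $u_n$ along $e_j$. It starts below $2\sigma$, ends above $3\sigma$, and changes by less than $\sigma$ at each step.

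Let $l$ be the first index of this passage with $t_l\ge3\sigma$, and let $k$ be the last earlier index with $t_k\le2\sigma$. Put $q_j=u_k$. By Lemma 7 there is an index $n_j$ with $k<n_j<l$ and

$$\delta q_j\notin K_{n_j}. \tag{11}$$

We have $2\sigma<t_{n_j}<3\sigma$. So $q_j$ lies on $e_j$ between $v_j$ and $u_{n_j}$.

*Step 3: a forbidden configuration.* We claim that, for $i\ne j$, no locally injective path of length at most $\omega$ from $u_{n_i}$ to $u_{n_j}$ contains both $q_i$ and $q_j$.

By (C2), such a path would be a shortest path. By (10) and symmetry, we may assume that $y_{n_j}\in K_{n_i}$. Then $K_{n_i}$ contains $z$, $\varepsilon u_{n_i}$ and $\varepsilon u_{n_j}$. By Lemma 6 it contains $\delta q_i$, contrary to (11).

*Step 4: the walk is injective.* Suppose that $v_i=v_j$ with $i\ne j$. If $e_i\ne e_j$, the path from $u_{n_i}$ through $v_i$ to $u_{n_j}$ is forbidden by Step 3. Hence $v_{i+1}=v_{j+1}$. By induction the walk is eventually periodic, contrary to Step 1.

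*Step 5: the walk has no shortcuts.* Let $\xi$ parametrize the walk by arc length, and suppose that $\rho(\xi(s),\xi(t))<\pi$. If the shortest path between these points leaves the walk, it contains a subpath $P$ from some $v_i$ to some $v_j\ne v_i$ made of edges outside the walk. The length of $P$ is less than $\pi$, hence at most $\omega_0$. Extending $P$ along $e_i$ to $u_{n_i}$ and along $e_j$ to $u_{n_j}$ gives a path forbidden by Step 3.

So the shortest path stays in the walk, and its length is $|s-t|$. If instead $\rho(\xi(s),\xi(t))\ge\pi$, then also $|s-t|\ge\pi$. Thus $\xi$ is a chordless ray.

Finally, the link of a point that is not a vertex has no injective path longer than $3\pi$. So $z$ is a vertex. ■

**Theorem 3.** For a Hadamard 2-complex $X$ modelled on $M_\kappa$, the following are equivalent.

- (a) Algorithm 1 converges strongly for all admissible problems in $X$ and all initial data.
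- (b) The same holds for Algorithm 2.
- (c) The proximal point algorithm converges strongly for all minimization problems in $X$ described in Remark 1 and all initial data.
- (d) $X$ contains no isometric copy of $W_\kappa(R)$ for any $R>0$.
- (e) No link of a vertex of $X$ contains a chordless ray.

*Proof.* By Remark 1, each of (a) and (b) implies (c). An isometric copy of $W_\kappa(R)$ is closed and convex in $X$, so (c) implies (d) by Theorem 2.

If $\xi$ is a chordless ray, then by (C1) the map $(r,\theta)\mapsto r\,\xi(\theta)$ embeds $W_\kappa(\varepsilon)$ isometrically in $X$. So (d) implies (e). Finally, (e) implies (a) and (b) by Theorem 1 and Lemmas 2 and 8. ■

**Corollary 1.** In a CAT(0) square complex, both algorithms converge strongly for all admissible problems if and only if no vertex link contains an infinite induced path.

*Proof.* The links are simple graphs with edges of length $\pi/2$. A nontrivial edge path shorter than $\pi$ is therefore a single edge. So an infinite injective edge path is a chordless ray exactly when it is induced. Conversely, every chordless ray becomes such an edge path after its first vertex. ■

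**Corollary 2.** If all vertex links of a Hadamard 2-complex have $\rho$-diameter at most $\pi$, both algorithms converge strongly for all admissible problems. This applies to every discrete Euclidean building of rank two.

*Proof.* A chordless ray would satisfy $\rho(\xi(0),\xi(t))=\pi$ for all $t\ge\pi$. But on each edge of a metric graph, the distance from a fixed point is piecewise linear with slopes $\pm1$. ■

## 6. Monotone problems in Euclidean buildings

In $W_\kappa(R)$, moving the points of an arc halfway towards a suitable point $p$ can send the whole arc to the apex. We now show that, in finite dimension, excluding such a collapse gives strong convergence for monotone problems.

We say that $X$ has *light contractions* if for all $R,\varepsilon>0$ and $\delta\in(0,1]$ there is $\eta=\eta(R,\varepsilon,\delta)>0$ with the following property. Whenever $t\in[\delta,1]$ and points $p,q,c_0,\dots,c_l$ satisfy

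$$d(p,c_i)\le R,\qquad d(c_i,c_{i+1})\le\eta,\qquad d\big(tc_i\oplus(1-t)p,\ q\big)\le\eta \tag{12}$$

for all applicable $i$, we have $d(c_0,c_l)<\varepsilon$.

Euclidean buildings are understood in the sense of Kleiner and Leeb [22, Section 4]. They are complete, but need not be discrete or locally compact. A building of rank $\nu$ has dimension $\nu$ [16, 19]. Each oriented segment $[x,y]$ has a vector length $\vec d(x,y)$, of norm $d(x,y)$, in a fixed closed Weyl chamber $V\subseteq\mathbb R^\nu$. We use the following standard properties [22].

- **(B1)** The vector length of a subsegment of $[x,y]$ with the same orientation is a non-negative multiple of $\vec d(x,y)$.
- **(B2)** $|\vec d(p,x)-\vec d(p,y)|\le d(x,y)$.
- **(B3)** For all $p,x$ and $v\in V$ there is $x'$ with $\vec d(p,x')=v$ and $d(x,x')=|\vec d(p,x)-v|$.
- **(B4)** For every $v\in V\setminus\{0\}$ there is $\alpha(v)\in(0,\pi]$ such that two segments from one point, whose vector lengths are positive multiples of $v$, either share a nontrivial initial segment or make an angle at least $\alpha(v)$.

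For (B3), take $x'$ in a Weyl sector with tip $p$ that contains $x$. Property (B4) holds because the two segments begin in a common apartment and the spherical Weyl group is finite.

**Lemma 9.** Every Euclidean building has light contractions.

*Proof.* Suppose not. Then for some $R,\varepsilon,\delta$ there is a sequence of configurations satisfying (12) with $\eta\to0$ and $d(c_0,c_l)\ge\varepsilon$. By (B1) and (B2),

$$|\vec d(p,c_i)-\vec d(p,c_0)|\le2\eta/\delta.$$

Pass to a subsequence along which $\vec d(p,c_0)\to v$. Then $\beta=\max_i|\vec d(p,c_i)-v|\to0$. By (B3) there are points $c_i'$ with $\vec d(p,c_i')=v$ and $d(c_i,c_i')\le\beta$. If $v=0$, then $d(c_0,c_l)\le2\beta\to0$, a contradiction.

Let $v\ne0$. Suppose that $[p,c_i']$ and $[p,c_{i+1}']$ separate at distance $s>0$ from their endpoints. By (B4) and (3),

$$2s\sin\frac{\alpha(v)}2\le d(c_i',c_{i+1}')\le\eta+2\beta.$$

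Hence all the segments $[p,c_i']$ coincide apart from final pieces of length at most $s_*=(\eta+2\beta)/\big(2\sin\frac{\alpha(v)}2\big)$. So $d(c_0,c_l)\le2s_*+2\beta\to0$, again a contradiction. ■

Let $H_m$ be the convex hull of $\{y_n:n\ge m\}$. It is a bounded subset of $C$. Monotonicity is used only in the next lemma.

**Lemma 10.** Let the problem be admissible and $F$ monotone. For every $\gamma>0$ there is $n_1$ such that each $l\ge n_1$ admits an index $T(l)>l$ with

$$d^2(y_{k'},p)\le d^2(y_k,p)+\gamma,\qquad n_1\le k\le k'\le l,\quad p\in H_{T(l)}. \tag{13}$$

*Proof.* Use Lemma 2 with $B=H_1$, and take $n_1\ge n_0$ with $\gamma_{n_1}\le\gamma/2$. For fixed $n$, inequality (5) with $p=y_n$ and the indices $m,m+1$ gives $\liminf_mF(y_m,y_n)\ge0$. By monotonicity, $\limsup_mF(y_n,y_m)\le0$.

Choose $T(l)>l$ so that $F(y_n,y_m)\le\gamma/(4\lambda_1l)$ for all $n<l$ and $m\ge T(l)$. By convexity, $F(y_n,\cdot)$ satisfies the same bound on $H_{T(l)}$. Now (13) follows from (5). ■

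**Theorem 4.** Let $X$ be a Euclidean building or, more generally, a finite-dimensional Hadamard space with light contractions. For every admissible problem with a monotone bifunction, the sequences $(x_n)$ and $(y_n)$ of Algorithms 1 and 2 converge strongly to a solution.

*Proof.* By Theorem 1 and Lemma 2, it suffices to show that $(y_n)$ is a Cauchy sequence. Suppose instead that, for some $\varepsilon>0$, there are arbitrarily large $k<l$ with $d(y_k,y_l)\ge\varepsilon$.

*Step 1: constants.* Let $\dim X\le\nu$, $D=4\nu+4$ and $R=\operatorname{diam}H_1$. Put $\delta_D=1/D$, and for $i=D,\dots,1$ define

$$\eta_i=\eta(R,\varepsilon,\delta_i),\qquad \delta_{i-1}=\min\left\{\delta_i,\ \frac{\eta_i^2}{24R^2D}\right\}.$$

Let $\eta=\min_i\eta_i$ and $\gamma=\eta^2/6$. Choose an integer $M\ge2$ with $R^2/(M-1)\le\eta^2/3$ and a prime $m\ge2DM$. Let $N$ be as in Lemma 1.

Take $n_1$ from Lemma 10. Choose intervals of indices $I_j=[k_j,l_j]$, $j=1,\dots,N+1$, with

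$$k_1\ge n_1,\qquad k_{j+1}\ge T(l_j),\qquad d(y_{k_j},y_{l_j})\ge\varepsilon,$$

and with $d(y_n,y_{n+1})\le\eta$ for all $n\ge k_1$. Put $e_j=y_{l_j}$.

*Step 2: a simplex spanned by the $e_j$.* For a probability vector $s=(s_1,\dots,s_N)$, define $f(s)$ recursively. Let $j$ be the first index with $s_j>0$. If $s_j=1$, put $f(s)=e_j$. Otherwise put

$$f(s)=s_je_j\oplus(1-s_j)f(s'),$$

where $s'$ is obtained by replacing $s_j$ with zero and normalizing.

The map $f$ is continuous, by downward induction over the faces with vertex sets $\{j,\dots,N\}$. The point $f(s)$ lies in the convex hull of $\{e_j:s_j>0\}$. Moreover, deleting an initial block of weights of total mass $\mu<1$ and normalizing moves $f(s)$ by at most $R\mu$. This follows by induction on the size of the block, using convexity of the distance from the new point.

*Step 3: many representations of one point.* By Lemma 1, there are $m$ probability vectors with disjoint supports and a common image $q$. Since $N<mD/2$, at least $m/2\ge DM$ of them have at most $D$ nonzero weights.

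To each of these assign the least $i$ such that its $i$-th nonzero weight is at least $\delta_i$. Such an $i$ exists because all $\delta_i\le1/D$. Some value $i$ is assigned to at least $M$ vectors. Take $M$ of them, and let $j_1<\dots<j_M$ be the positions of their $i$-th nonzero weights.

Delete the first $i-1$ nonzero weights of each of these vectors, and normalize. By Step 2, the images $q_1,\dots,q_M$ satisfy

$$d(q_h,q)\le RD\delta_{i-1},\qquad q_h=t_he_{j_h}\oplus(1-t_h)p_h,\qquad t_h\ge\delta_i, \tag{14}$$

where $p_h$ lies in the convex hull of $\{e_j:j>j_h\}$. If $t_h=1$, we take $p_h=e_{N+1}$.

*Step 4: an interval with little decrease of distance.* The point $q_M$ lies in the convex hull of $\{e_j:j\ge j_M\}$. So (13) applies to $g(n)=d^2(y_n,q_M)$ up to the index $l_{j_{M-1}}$.

For $h<M$, let $A_h$ be the maximum of $g$ on $I_{j_h}$, and let $B_h=g(l_{j_h})$. Then $A_{h+1}\le B_h+\gamma$ for $h\le M-2$, and therefore

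$$\sum_{h=1}^{M-1}(A_h-B_h)\le R^2+(M-2)\gamma.$$

Fix $h<M$ with $A_h-B_h\le R^2/(M-1)+\gamma$, and write $e=e_{j_h}$, $p=p_h$, $t=t_h$. By (14), $d(q_h,q_M)\le2RD\delta_{i-1}$. Hence, for all $n\in I_{j_h}$,

$$d^2(y_n,q_h)-d^2(e,q_h)\le\frac{R^2}{M-1}+\gamma+8R^2D\delta_{i-1}. \tag{15}$$

For the same $n$, inequality (13) gives

$$d^2(e,p)-d^2(y_n,p)\le\gamma. \tag{16}$$

*Step 5: the contradiction.* Since $q_h=te\oplus(1-t)p$, we have

$$t\,d^2(e,q_h)+(1-t)\,d^2(p,q_h)=t(1-t)\,d^2(e,p).$$

Combining this identity with (2), (15) and (16), we obtain, for all $n\in I_{j_h}$,

$$\begin{aligned}d^2\big(ty_n\oplus(1-t)p,\ q_h\big)&\le t\big[d^2(y_n,q_h)-d^2(e,q_h)\big]+t(1-t)\big[d^2(e,p)-d^2(y_n,p)\big]\\&\le\frac{R^2}{M-1}+2\gamma+8R^2D\delta_{i-1}\le\eta_i^2.\end{aligned}$$

Thus the points $y_n$, $n\in I_{j_h}$, satisfy (12) with centre $q_h$, tolerance $\eta_i$ and $t\ge\delta_i$. It follows that $d(y_{k_{j_h}},y_{l_{j_h}})<\varepsilon$, contrary to the choice of the intervals. ■

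**Remark 3.** Neither geometric hypothesis in Theorem 4 can be dropped. The sector of Theorem 2 is two-dimensional. Hilbert space has light contractions, since there the maps $c\mapsto tc+(1-t)p$ are homotheties, yet strong convergence fails in it [10].

**Remark 4.** Every complete $\mathbb R$-tree is a closed convex subset of a building of rank one, obtained by attaching rays. So Theorem 4 covers all finite products of complete $\mathbb R$-trees. By Remark 1, it also gives strong convergence of the proximal point algorithm with constant step size in these products and in all Euclidean buildings.

## 7. Conclusions

Weak convergence in Theorems 1 and 2 of [5] cannot be improved to strong convergence even for convex minimization in a two-dimensional space. The regularized Algorithm 3 of [5] does converge strongly on our example, so regularization has a real role in finite dimension. For two-dimensional Hadamard complexes with finitely many shapes, it is needed exactly when the complex contains an infinite sector. For monotone problems in Euclidean buildings it is not needed for strong convergence.

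We have not determined whether Theorem 4 extends to pseudomonotone bifunctions. Remark 2 and Corollary 2 give this extension for buildings of rank one and for discrete buildings of rank two. An exact criterion for complexes of dimension three or more also remains open.
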